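# Variance Attribution and Variance Reduction for Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance term in the bias-variance decomposition of a margin loss $\ell$ is a Jensen gap. We ask when this term obeys, up to a constant, two basic laws of variance: it is at most the sum of the contributions of independent sources of randomness, and averaging $M$ independent models divides it by $M$. We find the order of the best constant in both laws for every strictly convex differentiable loss. The first law holds for two sources exactly when the curvature of $\ell$ is a doubling measure, and uniformly in the number of sources exactly when it is a Muckenhoupt $A_\infty$ weight. The second holds exactly when the curvature satisfies a reverse Hölder inequality with exponent $\infty$. No non-increasing loss obeys either law. For the logistic loss with outputs bounded by $\Lambda$, both laws hold with a constant of order $\Lambda$, and this order is optimal.

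## 1 INTRODUCTION

A bias-variance decomposition measures how much of a model's error is caused by randomness in training. For the squared loss, two further facts make this measurement useful. The Efron–Stein inequality bounds the variance by the sum of the variances obtained by resampling one source at a time, such as the seed or one training example (Efron and Stein, 1981; Steele, 1986). Large variance can therefore be traced to its sources. Also, an ensemble of $M$ independent models keeps only a fraction $1/M$ of the variance.

Wood, Mu and Brown (2022) gave a decomposition for strictly convex margin losses. They showed that its variance term is independent of the label exactly for the *gradient-symmetric* losses, which include the logistic loss. In this work we ask whether the two facts above carry over to their variance term.

They can fail badly. Let $f=\Lambda(D_1+D_2-1)$ for independent fair bits $D_1,D_2$. Under the logistic loss, resampling either bit alone gives variance at most $\frac12\ln2$, while the total variance is at least $\frac14\Lambda-\frac12\ln 2$.

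Earlier work characterizes the Efron–Stein inequality for Jensen gaps with constant exactly one (Latała and Oleszkiewicz, 2000; Chafaï, 2004). On the whole real line, that criterion admits only quadratics. It does not say whether the inequality fails for another loss by a factor of two or by an infinite factor. We answer this question and its counterpart for ensembles. Our contributions are as follows.

- We show that the Efron–Stein constant $C_n$ for $n\ge2$ sources is finite if and only if the curvature is doubling. In that case we give a formula for its order of growth.
- We show that $C_n$ is bounded if and only if the curvature is an $A_\infty$ weight. This is also exactly when the variance term is comparable to an ordinary variance after a change of output scale.
- We determine, up to absolute constants, the worst-case fraction $R_M$ of the variance that survives in an ensemble of $M$ models.
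- We show that $C_2=\infty$ and $R_M=1$ for every non-increasing loss, and find the sharp orders for three standard losses when outputs are bounded.

Table 1 gives examples.

| Loss | $C_n$, $n\ge2$ | $R_M$ |
|---|---|---|
| Squared | $1$ | $1/M$ |
| Power loss $\ell_p$, $p>2$ | $\asymp1$ | $\asymp 1/M$ |
| Power loss $\ell_p$, $1<p<2$ | $\asymp1$ | $\asymp M^{1-p}$ |
| Losses of Proposition 1 | $\asymp n^\gamma$, any $\gamma>0$ | $O(M^{-\alpha})$, some $\alpha>0$ |
| Any non-increasing loss | $\infty$ | $1$ |
| Logistic, Laplacian or canonical boosting, outputs in $[-\Lambda,\Lambda]$ | $\asymp\Lambda$ | $\asymp\min(1,\Lambda/M)$ |

*Table 1: The Two Constants for Various Margin Losses.*

## 2 PRELIMINARIES

**Margin Losses.** Throughout, $\ell:\mathbb R\to\mathbb R_+$ is strictly convex and differentiable. An output $f$ incurs loss $\ell(yf)$ on the label $y\in\{-1,+1\}$. The loss is *gradient-symmetric* if $\ell'(v)+\ell'(-v)$ is a constant $c$. Equivalently, $\ell(v)-\ell(-v)=cv$. Its Bregman divergence is
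$$B(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v).$$

**The Variance Term.** Fix an input and regard the trained model's output $f$ as a random variable with mean $f^*$. All outputs are bounded random variables, with no common bound until Section 5. Define
$$V(f)=\mathbb E\,\ell(f)-\ell(f^*)=\mathbb E\,B(f,f^*)=\min_z\mathbb E\,B(f,z).\tag{1}$$
The decomposition of Wood et al. reads $\mathbb E\,\ell(yf)=\ell(yf^*)+V(yf)$, and $V(yf)=V(f)$ for gradient-symmetric losses. Our inequalities can be applied to $yf$ and integrated over inputs and labels. Our counterexamples need only one input and one label. The best constants are therefore the same for the integrated variance terms.

**Curvature.** Intervals are compact, and $[u,v]$ is the interval between $u$ and $v$ in either order. The *curvature measure* $\mu$ gives mass $|\ell'(u)-\ell'(v)|$ to $[u,v]$. Put
$$\rho(I)=|I|\,\mu(I),\qquad \rho(u,v)=\rho([u,v])=B(u,v)+B(v,u).$$
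By Cauchy–Schwarz, $\sqrt\rho$ is superadditive over adjacent intervals, and hence so is $\rho$. Since $B(u,v)=\int_{[u,v]}|u-x|\,d\mu(x)$,
$$\tfrac12|u-v|\,\mu\big([v,\tfrac{u+v}2]\big)\le B(u,v)\le\rho(u,v).\tag{2}$$
If $\tilde f$ is an independent copy of $f$, then
$$V(f)\le\mathbb E\,\rho(f,f^*)=\operatorname{Cov}(f,\ell'(f))=\tfrac12\mathbb E\,\rho(f,\tilde f).\tag{3}$$

**Definition 1 (Doubling Loss).** The loss is *doubling* with constant $K$ if $\mu(I)\le K\mu(I')$ whenever $I$ and $I'$ are adjacent intervals of equal length.

We measure how strongly the curvature can concentrate by
$$\omega(t)=\sup\left\{\frac{\mu(J)}{\mu(I)}:\ J\subseteq I,\ |J|\le t|I|\right\}.$$
Splitting $J$ gives $\omega(kt)\le k\,\omega(t)$ for positive integers $k$. Inserting an intermediate interval gives $\omega(st)\le\omega(s)\omega(t)$ for $s,t\le1$.

We write $a\asymp b$ if the ratio is bounded above and below by positive constants. Subscripts indicate what the constants depend on.

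## 3 VARIANCE ATTRIBUTION FOR MARGIN LOSSES

### 3.1 The Constant for $n$ Sources

Let $f=f(D_1,\dots,D_n)$, where the sources $D_i$ are independent. The variance obtained by resampling only source $i$ is
$$V_i(f)=\mathbb E_{D_i}\ell(f)-\ell(\mathbb E_{D_i}f).$$
Let $C_n\in[1,\infty]$ be the least constant such that, for all sources and all $f$,
$$\underbrace{V(f)}_{\text{variance}}\ \le\ C_n\sum_{i=1}^n\underbrace{\mathbb E\,V_i(f)}_{\text{contribution of source }i}.$$
Adding unused sources shows that $C_n$ is non-decreasing in $n$.

The relevant property of the loss is how much $\rho$ can shrink when an interval is subdivided. Define
$$\chi(N)=\sup\left\{\frac{\rho(I)}{k\sum_{j=1}^k\rho(I_j)}:\ I_1,\dots,I_k\text{ partition an interval }I,\ k\le N\right\}.$$
For the squared loss, $\chi\equiv1$.

**Theorem 1 (Attribution Constant).**

(a) *If $\ell$ is not doubling, then $C_n=\infty$ for every $n\ge2$.*

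(b) *If $\ell$ is doubling with constant $K$, then for every $n\ge1$,*
$$C_n\asymp_K\chi\big(\lfloor\sqrt n\rfloor\big)<\infty .$$

All proofs are given in the appendices. The theorem reduces a supremum over all functions on all product spaces to a supremum over partitions of an interval. The square root appears because a sum of $n$ fair bits typically ranges over about $\sqrt n$ values. Monotone functions of such sums are extremal up to a factor depending on $K$.

### 3.2 Arbitrarily Many Sources

If each training example is a source, we want a constant that does not depend on $n$.

**Definition 2 ($A_\infty$ Curvature).** The loss has *$A_\infty$ curvature* if $\ell'$ is locally absolutely continuous and, for some $W<\infty$ and all intervals $I$,
$$\frac1{|I|}\int_I\ell''\ \le\ W\left(\frac1{|I|}\int_I\sqrt{\ell''}\right)^2.\tag{4}$$

Condition (4) is one of the standard descriptions of Muckenhoupt's class $A_\infty$ (Strömberg and Wheeden, 1985). Our proofs use only (4) itself.

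**Theorem 2 (Attribution for Arbitrarily Many Sources).** *The following are equivalent.*

(a) $\sup_nC_n<\infty$.

(b) *$\ell$ has $A_\infty$ curvature.*

(c) *There is a continuous $g:\mathbb R\to\mathbb R$ such that $V(f)\asymp_\ell\operatorname{Var}g(f)$ for all $f$.*

*In (c) one may take $g(v)=\int_0^v\sqrt{\ell''}$.*

Thus every dimension-free Efron–Stein inequality for a margin loss follows, up to a constant, from the classical one by a change of output scale.

The gradient-symmetric *power losses*
$$\ell_p(v)=\frac{|v|^p-pv+p-1}{p-1},\qquad p>1,$$
all have $A_\infty$ curvature (Appendix C). The case $p=2$ is the squared loss. Between bounded and infinite constants, every polynomial rate occurs.

**Proposition 1.** *For every $\gamma>0$ there is a gradient-symmetric margin loss with $C_n\asymp_\gamma n^\gamma$.*

## 4 VARIANCE REDUCTION FOR MARGIN LOSSES

### 4.1 The Constant for $M$ Models

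Let $f_1,\dots,f_M$ be independent copies of $f$, with average $\bar f_M$. The ensemble has the same central model $f^*$ as its members. Taking expectations in the ambiguity decomposition of Wood et al. gives
$$V(f)=\underbrace{\mathbb E\Big[\frac1M\sum_{i=1}^MB(f_i,\bar f_M)\Big]}_{\text{expected ambiguity}}+\underbrace{V(\bar f_M)}_{\text{remaining variance}}.\tag{5}$$
Let $R_M$ be the supremum of $V(\bar f_M)/V(f)$ over non-constant $f$. By (5), $R_M\le1$.

**Theorem 3 (Ensemble Constant).** *For every loss and every $M\ge1$,*
$$\frac1{32}\,\omega(1/M)\ \le\ R_M\ \le\ 4\,\omega(1/M).$$
*If $\ell$ is not doubling, then $R_M=1$ for every $M$.*

The ambiguity is also the plug-in estimate of $V(f)$ from $M$ training runs. For the squared loss, multiplying it by $M/(M-1)$ removes its bias. For a loss that is not doubling, its expectation can be an arbitrarily small fraction of $V(f)$, whatever $M$ is.

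### 4.2 Connections Between the Two Laws

**Corollary 1.** *We have $R_M=O(1/M)$ if and only if $\ell'$ is locally absolutely continuous and, for some $W<\infty$ and all intervals $I$,*
$$\operatorname*{ess\,sup}_I\ell''\le\frac W{|I|}\int_I\ell''.\tag{6}$$
*Moreover,*
$$R_M=O(1/M)\ \Longrightarrow\ \sup_nC_n<\infty\ \Longrightarrow\ C_2<\infty,$$
*and neither implication reverses, even for gradient-symmetric losses. Finally,*
$$C_2<\infty\iff R_M<1\text{ for some }M\iff R_M=O(M^{-\alpha})\text{ for some }\alpha>0.$$

Condition (6) defines the reverse Hölder class $RH_\infty$ (Cruz-Uribe and Neugebauer, 1995). The last line says that a loss permits attribution between two sources, such as data and seed, exactly when some fixed ensemble size always removes a fixed share of the variance.

## 5 NON-INCREASING LOSSES

Most classification losses never penalize a larger margin. This is incompatible with doubling.

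**Corollary 2.** *If $\ell$ is non-increasing, then $C_n=\infty$ for all $n\ge2$ and $R_M=1$ for all $M$.*

The corollary covers every loss in Table 1 of Wood et al. except the squared loss. Three of the losses it covers are gradient-symmetric: the logistic, Laplacian and canonical boosting losses,
$$\ln(1+e^{-v}),\qquad \tfrac12\big(e^{-|v|}+|v|-v\big),\qquad\tfrac12\big(\sqrt{v^2+4}-v\big).$$
For these, bounding the outputs restores both laws. Write $C_n(\Lambda)$ and $R_M(\Lambda)$ for the best constants over outputs with $|f|\le\Lambda$.

**Theorem 4 (Bounded Outputs).** *Let $\Lambda\ge1$, $n\ge2$ and $M\ge1$.*

(a) *Every non-increasing gradient-symmetric loss satisfies*
$$C_n(\Lambda)\ge\frac{|c|\Lambda}{4\ell(0)}-\frac12 .$$

(b) *For the three losses above, with absolute constants,*
$$C_n(\Lambda)\asymp\Lambda,\qquad R_M(\Lambda)\asymp\min(1,\Lambda/M).$$
*For the logistic loss, $C_n(\Lambda)\le4(1+2\Lambda)$ and $R_M(\Lambda)\le4(1+2\Lambda)/(M+1)$.*

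Comparing the logistic loss with a quadratic through its largest and smallest curvature would give factors of order $e^\Lambda$. The true cost is linear. By (a), no non-increasing gradient-symmetric loss has a smaller order of attribution constant. By (b), the ensemble size needed to guarantee that only a small fraction $\eta$ of the logistic variance remains is of order $\Lambda/\eta$.

## 6 CONNECTIONS TO EXISTING WORK

### 6.1 Connection to $\Phi$-Entropies

In concentration of measure, $V$ is called a $\Phi$-entropy. For smooth generators with positive second derivative, subadditivity with constant one is equivalent to concavity of $1/\ell''$ (Latała and Oleszkiewicz, 2000; Chafaï, 2004; Boucheron et al., 2005; see Raginsky, 2016). A positive concave function on $\mathbb R$ is constant, so only quadratics qualify. Hu and Wang (2026) prove a related statement without smoothness: a Jensen gap that is convex, or even quasi-convex, on all bounded random variables is a multiple of the variance.

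Theorems 1 and 2 describe what happens when a constant factor is allowed. We know of no earlier necessary and sufficient conditions in that setting.

### 6.2 Connection to Ensembles and Variance Components

Adlam and Pennington (2020) split the squared-loss variance among sources of randomness. Adlam et al. (2022) give a law of total variance for Bregman divergences. That identity averages out one source before measuring another, so it does not bound $V$ by the one-at-a-time terms $V_i$.

Mattei and Garreau (2025) show that the expected convex loss of an exchangeable ensemble is non-increasing in $M$. For a fixed distribution and a smooth loss, Taylor expansion gives $V(\bar f_M)\sim\ell''(f^*)\operatorname{Var}(f)/(2M)$; see Yang et al. (2026) for cross-entropy. Theorem 3 gives the rate that is uniform over distributions.

For $\ell_p$ with $p\le2$ and $f^*=0$, the upper bound of order $M^{1-p}$ follows from von Bahr and Esseen (1965). Pinelis (2015) extends their inequality to even convex functions whose derivative is concave on $[0,\infty)$. Theorem 3 needs no symmetry, centring or shape assumption beyond strict convexity and differentiability, and has a matching lower bound.

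### 6.3 Connection to Weights and Quasisymmetric Maps

Definition 1 says that $\ell'$ is quasisymmetric in the sense of Beurling and Ahlfors (1956). The resulting comparability of $B(u,v)$ and $B(v,u)$ is familiar from Monge–Ampère theory (Forzani and Maldonado, 2002), and Lemma 1 collects standard facts of this kind.

The proofs borrow three further ideas. Theorem 1 uses dyadic truncation, as in Bakry et al. (1995). Proposition 1 uses a classical construction of singular doubling measures in the style of Kahane (1969). Theorem 4 combines generalized self-concordance (Bach, 2010) with a comparison that, for the logistic loss, is the known one between Kullback–Leibler and Hellinger divergences (Birgé and Massart, 1998).

## 7 CONCLUSION

Symmetry of the curvature decides whether the variance term of a margin loss depends on the label. We have shown that the evenness with which the curvature is spread across scales decides whether this term behaves like a variance. Doubling, $A_\infty$ and $RH_\infty$ correspond exactly to attribution between two sources, attribution among arbitrarily many, and the $1/M$ law.

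These results are worst-case, and a particular learning algorithm may have smaller constants. The corresponding characterization for vector-valued outputs remains open.

---

## A Preliminary Lemmas

We use the classical Efron–Stein inequality in the following form. Let $h$ be a bounded function of independent sources, and let $h^{(i)}$ be its value when $D_i$ is replaced by an independent copy. Then
$$\operatorname{Var}h\le\sum_i\mathbb E\operatorname{Var}_{D_i}h=\frac12\sum_i\mathbb E\big(h-h^{(i)}\big)^2.\tag{7}$$

**Lemma 1.** *The loss is doubling if and only if $\omega(t)<1$ for some $t>0$. If it is doubling with constant $K$, then:*

(i) *$\omega(t)=O(t^\alpha)$ for some $\alpha>0$;*

(ii) *if $J\subseteq I$ and $|J|\ge|I|/A$, then $\rho(I)\asymp_{K,A}\rho(J)$;*

(iii) $\mathbb E\,\rho(f,\tilde f)\le4(1+K)V(f)$.

*Proof.* Suppose $\omega(t)<1$, and take an integer $N\ge1/t$. Let $I,I'$ be adjacent and of equal length. Cut $I$ into $N$ equal pieces and adjoin them to $I'$ one at a time, nearest first. Each piece carries at most a fraction $\omega(t)$ of the mass of the enlarged interval. Hence $\mu(I)\le(1-\omega(t))^{-N}\mu(I')$.

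Conversely, suppose $\ell$ is doubling. If $J\subseteq I$ and $|J|\le|I|/3$, then $I$ contains an interval adjacent to $J$ of the same length. So $\mu(J)\le K(\mu(I)-\mu(J))$, and $\omega(1/3)\le K/(1+K)$. Submultiplicativity gives (i).

For (ii), cover $I$ by at most $A+2$ consecutive translates of $J$, including $J$, and apply doubling repeatedly. For (iii), each half of an interval carries at least a fraction $1/(1+K)$ of its mass. So (2) gives $\rho(u,v)\le2(1+K)B(u,v)$, and we apply (3). ∎

The next lemma turns concentrated curvature into a two-valued output.

**Lemma 2.** *Let $0<t\le1/8$ and $0<q<\omega(t)$. There are $u\ne v$ and $\varepsilon\in(0,4t]$ such that $m=(1-\varepsilon)v+\varepsilon u$ satisfies*
$$\varepsilon B(u,m)\le\frac{2(1-q)}q\,B(v,m).$$

*Proof.* Choose $J\subseteq I$ with $r=|J|\le t|I|$ and $\mu(J)>q\mu(I)$. Assume that the longer component of $I\setminus J$ is on the right; the other case is its mirror image.

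Write $J=[m-r,m]$, let $u$ be the right endpoint of $I$, and put $v=m-2r$. Since $u-m\ge(1-t)|I|/2$,
$$\varepsilon=\frac{2r}{2r+u-m}\le\frac{4t}{1+3t}\le4t.$$
Every point of $J$ is at distance at least $r$ from $v$, so $B(v,m)\ge r\mu(J)$. Also $\varepsilon(u-m)\le2r$. By (2),
$$\varepsilon B(u,m)\le2r\big(\mu(I)-\mu(J)\big)\le\frac{2(1-q)}q\,r\mu(J).\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1(a)

By Lemma 1, $\omega\equiv1$. So Lemma 2 applies for all $t\le1/8$ and $q<1$. Take its $u,v,m,\varepsilon$, and let $D_1,D_2$ be independent bits that equal $1$ with probability $p=\sqrt\varepsilon$. Put $f=u$ if $D_1=D_2=1$, and $f=v$ otherwise.

Then $f^*=m$ and $V(f)\ge(1-\varepsilon)B(v,m)$. The term $V_i(f)$ vanishes unless the other bit is $1$. In that case we bound it by taking $z=m$ in (1). This gives
$$\mathbb EV_1(f)+\mathbb EV_2(f)\le2p\big[(1-p)B(v,m)+pB(u,m)\big]\le\Big(2\sqrt\varepsilon+\frac{4(1-q)}q\Big)B(v,m).$$
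Letting $t\to0$ and $q\to1$ shows that $C_2=\infty$. ∎

### B.2 Proof of Theorem 1(b)

**Step 1: growth of $\chi$.** Applying Lemma 1(ii) to the longest piece of a partition shows that $\chi(N)<\infty$. We also claim that, for positive integers $A$,
$$\chi(AN)\le c_{K,A}\,\chi(N).\tag{8}$$
Given a partition of $I$ into $k\le AN$ pieces, merge them into $k'=\lceil k/A\rceil$ consecutive blocks of at most $A$ pieces. Then $k'\le\min(k,N)$. By Lemma 1(ii), the $\rho$-value of a block is at most $c_{K,A}$ times that of its longest piece. Hence $\rho(I)\le\chi(N)\,k\,c_{K,A}\sum_j\rho(I_j)$, which proves (8).

**Step 2: lower bound.** Take a partition $x_0<\dots<x_k$ of $I$ with $k\le\sqrt n$. Let $S$ be a sum of $k^2$ independent fair bits, let $s_0=(k^2-k)/2$, and put
$$f=x_{\min(k,\max(0,S-s_0))}.$$
The events $f=x_0$ and $f=x_k$ say that $S$ is at least one standard deviation below or above its mean. Their common probability is positive for each $k$, and has a positive limit by the central limit theorem. It is therefore at least an absolute constant $p_0>0$. By Lemma 1(iii),
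$$V(f)\ge\frac{p_0^2\,\rho(I)}{2(1+K)}.$$

The term $V_i(f)$ vanishes unless the other bits sum to $s_0+j-1$ for some $1\le j\le k$. In that case it is at most $\rho(x_{j-1},x_j)/4$, by (3). Every atom of the $\operatorname{Binomial}(d,\frac12)$ distribution has mass at most $(d+1)^{-1/2}$, and here $d=k^2-1$. Thus
$$\sum_i\mathbb EV_i(f)\le\frac k4\sum_{j=1}^k\rho(x_{j-1},x_j).$$
Taking the supremum over partitions gives $C_n\ge\frac{2p_0^2}{1+K}\chi(\lfloor\sqrt n\rfloor)$.

**Step 3: reduction to dyadic scales.** Fix $f$. Translating the output axis changes neither $K$ nor $\chi$, so assume that $0$ is a median of $f$. Applying Lemma 1(iii) conditionally on the other sources gives
$$\mathcal E:=\sum_i\mathbb E\,\rho(f,f^{(i)})\le4(1+K)\sum_i\mathbb EV_i(f).\tag{9}$$
For $j\in\mathbb Z$, define
$$Q_j=[2^j,2^{j+1}],\qquad\rho_j=\rho(Q_j),\qquad P_j=\mathbb P(f\ge2^j),$$
$$\mathcal E_j=\sum_i\mathbb E\,\rho\big([f,f^{(i)}]\cap Q_j\big),\qquad T=\sum_j\rho_jP_{j+1},$$
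with $\rho(\emptyset)=0$. Superadditivity gives $\sum_j\mathcal E_j\le\mathcal E$. Together with boundedness of $f$, it also gives $T<\infty$.

The interval $Q_j$ is the second quarter of $[0,2^{j+2}]$. Doubling therefore gives
$$\rho_{j+1}\le\rho(0,2^{j+2})\le L\rho_j,\qquad L=4(1+K)^2.$$
It follows that
$$\mathbb E\big[\rho(f,0)\mathbf 1_{f>0}\big]\le LT,\qquad\sum_j\rho_jP_j\le LT.\tag{10}$$

**Step 4: one scale.** Let $A=\lceil2\sqrt{8L}\rceil$ and $N=A\lfloor\sqrt n\rfloor$, so that $N^2\ge8Ln$. Partition $Q_j$ by points $x_0<\dots<x_N$ into pieces with a common $\rho$-value $\delta_j$.

Such a partition exists. Start at $x_0=2^j$ and solve $\rho(x_{r-1},x_r)=\delta$ successively. The resulting $x_N$ is continuous in $\delta$, tends to $2^j$ as $\delta\to0$, and tends to infinity as $\delta\to\infty$. By the definition of $\chi$,
$$\rho_j\le\chi(N)N^2\delta_j.\tag{11}$$

Let $h(x)$ count the points among $x_1,\dots,x_N$ that are at most $x$. Then $h(f)=0$ with probability at least $\frac12$, and $h(f)=N$ with probability $P_{j+1}$. So
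$$\operatorname{Var}h(f)\ge\tfrac12N^2P_{j+1}.$$

If $|h(u)-h(v)|=k\ge1$, then $[u,v]\cap Q_j$ contains $k-1$ whole pieces. By superadditivity of $\sqrt\rho$, its $\rho$-value is at least $(k-1)^2\delta_j$. Since $k^2\le2(k-1)^2+2$, we obtain for all $u,v$
$$(h(u)-h(v))^2\le\frac2{\delta_j}\,\rho\big([u,v]\cap Q_j\big)+2\cdot\mathbf 1_{\max(u,v)\ge2^j}.$$
Now (7) gives $\frac12N^2P_{j+1}\le\mathcal E_j/\delta_j+2nP_j$. Multiplying by $2\rho_j/N^2$ and using (11),
$$\rho_jP_{j+1}\le2\chi(N)\,\mathcal E_j+\frac{4n}{N^2}\,\rho_jP_j.$$

**Step 5: summing the scales.** Sum over $j$, using (10) and $N^2\ge8Ln$. This gives $T\le2\chi(N)\mathcal E+T/2$, so $T\le4\chi(N)\mathcal E$. The negative half-line is handled in the same way. By (1), (2) and (10),
$$V(f)\le\mathbb E\,\rho(f,0)\le8L\,\chi(N)\,\mathcal E.$$
Equations (8) and (9) complete the proof. ∎

### B.3 Proof of Theorem 2

**(a) ⇒ (b).** By Theorem 1, $W=\sup_N\chi(N)$ is finite. Let $J_1,\dots,J_k$ partition $I$, and cut $J_j$ into $N_j$ pieces of equal length. The $\rho$-values of these pieces sum to $\rho(J_j)/N_j$. Hence
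$$\rho(I)\le W\Big(\sum_jN_j\Big)\Big(\sum_j\frac{\rho(J_j)}{N_j}\Big).$$
Take $N_j=\lceil\tau\sqrt{\rho(J_j)}\rceil$ and let $\tau\to\infty$. For every partition, we get
$$\rho(I)\le W\Big(\sum_j\sqrt{\rho(J_j)}\Big)^2.\tag{12}$$

Apply this to the partition into $2^r$ equal pieces. Let $w_r$ equal $\mu(J)/|J|$ on each piece $J$, so that the sum in (12) is $\int_I\sqrt{w_r}$. The monotone function $\ell'$ has a derivative $w$ almost everywhere, and $w_r\to w$ almost everywhere. Since $\int_Iw_r=\mu(I)$, the functions $\sqrt{w_r}$ are bounded in $L^2(I)$ and so are uniformly integrable. Passing to the limit and applying Cauchy–Schwarz,
$$|I|\,\mu(I)\le W\Big(\int_I\sqrt w\Big)^2\le W|I|\int_Iw.$$
The outer inequality holds for all $I$, so $\mu$ is absolutely continuous, with density $w$. The first inequality is then (4).

**(b) ⇒ (c).** Let $J\subseteq I$ with $|J|\le t|I|$. Applying Cauchy–Schwarz separately on $J$ and $I\setminus J$ in (4) gives
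$$W^{-1/2}\le\sqrt t+\sqrt{1-\mu(J)/\mu(I)}.$$
So $\omega(1/(4W))\le1-1/(4W)$, and $\ell$ is doubling. With $g(v)=\int_0^v\sqrt{\ell''}$, Cauchy–Schwarz and (4) give
$$(g(u)-g(v))^2\le\rho(u,v)\le W(g(u)-g(v))^2.$$
By (3) and Lemma 1(iii),
$$\frac{\operatorname{Var}g(f)}{2(1+K)}\le V(f)\le W\operatorname{Var}g(f).\tag{13}$$

**(c) ⇒ (a).** Apply (7) to $g(f)$. Then apply (c) to the distribution of $f$ and to each conditional distribution. ∎

### B.4 Proof of Proposition 1

Call the intervals $[(k-\frac12)3^j,(k+\frac12)3^j]$, for $j,k\in\mathbb Z$, *triadic*. For $0<a<\frac12$, define a measure $\mu_a$ as follows. The interval $[-3^j/2,3^j/2]$ has mass $(1-2a)^{-j}$. Every triadic interval shares its mass among its thirds in proportions $a,\,1-2a,\,a$. This measure is even, has no atoms and has full support.

Two adjacent triadic intervals of equal length lie in adjacent thirds of their smallest common ancestor. At every later generation, both lie in outer thirds. The ratio of their masses is therefore $a/(1-2a)$ or its reciprocal.

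Any interval $I$ contains a triadic interval $J$ with $|J|\ge|I|/6$. Together with its two neighbours of equal length, $I$ is covered by a bounded number of consecutive translates of $J$. Hence $\mu_a$ is doubling and $\mu_a(I)\asymp_a\mu_a(J)$.

Fix $a<\frac13$. Let $\ell$ have curvature $\mu_a$ and satisfy $\ell(1)=\ell'(1)=0$. It is gradient-symmetric because $\mu_a$ is even. Dividing by $\ell(0)$ would make it an upper bound on the zero-one loss without changing $C_n$.

Let $s$ solve
$$2(a/3)^s+((1-2a)/3)^s=1.$$
The left side is decreasing in $s$. It equals $3$ at $s=0$, and is less than $1$ at $s=\frac12$ by Cauchy–Schwarz. So $0<s<\frac12$.

Put $\nu=\mu_{(a/3)^s}$. Then $\nu(J)=\rho(J)^s$ for triadic $J$, and hence $\nu(I)\asymp_a\rho(I)^s$ for all intervals. For any partition into $k$ pieces, Hölder's inequality gives
$$\nu(I)^{1/s}\le k^{1/s-1}\sum_j\nu(I_j)^{1/s},$$
with equality when the pieces have equal $\nu$-mass. Therefore $\chi(N)\asymp_aN^{1/s-2}$, and Theorem 1 gives $C_n\asymp_an^{1/(2s)-1}$.

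The root $s$ is continuous in $a$. It tends to $\frac12$ as $a\to\frac13$ and to $0$ as $a\to0$. So every positive exponent occurs. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

**Upper bound.** Write $S=\bar f_M$ and let $f_0$ be a further independent copy of $f$. The average of all $M+1$ outputs is
$$Z=S+\frac{f_0-S}{M+1}.$$
Put $G=\operatorname{Cov}(S,\ell'(S))$, so that $G\ge V(S)$ by (3). Exchangeability and independence give, respectively,
$$\mathbb E[(f_0-S)\ell'(Z)]=0,\qquad\mathbb E[(f_0-S)\ell'(S)]=-G.\tag{14}$$
Subtracting the two,
$$G=\mathbb E\big[|f_0-S|\,\mu([S,Z])\big].$$

The interval $[S,Z]$ lies in $[S,(S+f_0)/2]$ and occupies a fraction $2/(M+1)$ of it. Put $\theta=2\omega(2/(M+1))$. By (2) and then (14),
$$G\le\theta\,\mathbb E\,B(f_0,S)=\theta\big(V(f)-V(S)+G\big).$$
If $\theta<1$, this gives
$$(1-\theta)V(S)\le(1-\theta)G\le\theta\big(V(f)-V(S)\big),$$
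so $V(S)\le\theta V(f)$. If $\theta\ge1$, the same bound follows from (5). Therefore
$$R_M\le2\,\omega\Big(\frac2{M+1}\Big)\le4\,\omega(1/M).\tag{15}$$

**Lower bound.** Take $u,v,m,\varepsilon$ from Lemma 2. Let $f=u$ with probability $\varepsilon$, and $f=v$ otherwise. Then
$$V(f)=(1-\varepsilon)B(v,m)+\varepsilon B(u,m)\le\frac{2-q}q\,B(v,m).$$
All $M$ members equal $v$ with probability $(1-\varepsilon)^M$, so $V(\bar f_M)\ge(1-4t)^MB(v,m)$. Letting $q\uparrow\omega(t)$ gives
$$R_M\ge(1-4t)^M\frac{\omega(t)}{2-\omega(t)}\qquad(0<t\le\tfrac18).$$
With $t=1/(8M)$, this is at least $\omega(1/(8M))/4\ge\omega(1/M)/32$. If $\ell$ is not doubling, then $\omega\equiv1$, and letting $t\to0$ gives $R_M=1$. ∎

### C.2 Proof of Corollary 1

By Theorem 3 and monotonicity of $\omega$, we have $R_M=O(1/M)$ if and only if $\omega(t)=O(t)$. This says that, for some $W$,
$$\frac{\mu(J)}{|J|}\le W\frac{\mu(I)}{|I|}\qquad\text{whenever }J\subseteq I.$$
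In other words, $\ell'$ is Lipschitz on each $I$ with constant $W\mu(I)/|I|$, which is (6).

Condition (6) implies (4) on the same interval and with the same $W$, because
$$\mu(I)=\int_I\ell''\le\sqrt{W\mu(I)/|I|}\int_I\sqrt{\ell''}.\tag{16}$$
Theorem 2 now gives the first implication, and the second is immediate. The final equivalences follow from Theorem 1, Theorem 3 and Lemma 1(i). Proposition 1 shows that the second implication does not reverse.

For the first, consider $\ell_p$, with $\ell_p''(v)=p|v|^{p-2}$. If $\operatorname{dist}(I,0)\ge|I|$, the curvature is constant on $I$ up to a factor depending on $p$. Otherwise $I\subseteq[-2|I|,2|I|]$, and
$$\int_I\ell_p''\asymp_p|I|^{p-1},\qquad\int_I\sqrt{\ell_p''}\asymp_p|I|^{p/2}.$$
So (4) holds in both cases.

In the second case, a subinterval $J$ has mass $O_p(|J|^{p-1})$ if $p\le2$, and $O_p(|J||I|^{p-2})$ if $p\ge2$. The intervals $[0,t]$ and $[1-t,1]$ in $[0,1]$ attain these orders. Thus $\omega(t)\asymp_pt^{\min(1,p-1)}$. For $1<p<2$, the constants $C_n$ are bounded while $R_M\asymp_pM^{1-p}$. ∎

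## D Proofs for Section 5

### D.1 Proof of Corollary 2

If $\ell$ is non-increasing, then $\mu([0,\infty))\le|\ell'(0)|<\infty$. Doubling would give $\mu([0,2x])\ge(1+1/K)\mu([0,x])$ for all $x>0$, and hence infinite mass. So $\ell$ is not doubling, and Theorems 1 and 3 apply. ∎

### D.2 Proof of Theorem 4

**Part (a).** Let $f=\Lambda(D_1+D_2-1)$ for fair bits. Since $\ell(-\Lambda)=\ell(\Lambda)+|c|\Lambda$,
$$V(f)=\tfrac14\big(\ell(\Lambda)+\ell(-\Lambda)\big)-\tfrac12\ell(0)\ge\tfrac14|c|\Lambda-\tfrac12\ell(0).$$
Given either bit, $f$ is uniform on $\{0,\Lambda\}$ or on $\{-\Lambda,0\}$. By gradient-symmetry, both distributions have variance term
$$\tfrac12\big(\ell(0)+\ell(\Lambda)\big)-\ell(\Lambda/2)\le\tfrac12\ell(0).$$
This proves (a). Since also $C_n(\Lambda)\ge1$, it gives the lower bound on $C_n(\Lambda)$ in (b).

**The order of $R_M(\Lambda)$.** The three curvatures $w=\ell''$ are
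$$\frac{e^{-|v|}}{(1+e^{-|v|})^2},\qquad\tfrac12e^{-|v|},\qquad2(v^2+4)^{-3/2}.$$
Each is even, decreases in $|v|$ and has integral $1$. In each case $\ln w$ is $1$-Lipschitz. For $x_0\in I$, it follows that
$$\mu(I)\ge w(x_0)\int_Ie^{-|x-x_0|}dx\ge w(x_0)\big(1-e^{-|I|}\big)\ge\frac{w(x_0)|I|}{1+|I|}.$$
So (6) holds on subintervals of $[-\Lambda,\Lambda]$ with $W=1+2\Lambda$. The proof of (15) uses only intervals in the convex hull of the range of $f$. It therefore gives $R_M(\Lambda)\le4W/(M+1)$. Also $R_M(\Lambda)\le1$.

For the lower bound, put $a=\min(1,\Lambda/M)$. Let $f=\Lambda$ with probability $\varepsilon=a/(a+\Lambda)\le1/(M+1)$, and $f=-a$ otherwise. Then $f^*=0$, and (2) gives $V(f)\le a\,\mu(\mathbb R)=a$. On the other hand,
$$V(\bar f_M)\ge(1-\varepsilon)^MB(-a,0)\ge\frac{w(1)a^2}{2e}.$$
Hence $R_M(\Lambda)\ge w(1)a/(2e)$.

**The upper bound on $C_n(\Lambda)$.** Let $g'=\sqrt w$. By (16) and (3), the upper bound $V(f)\le W\operatorname{Var}g(f)$ in (13) holds whenever $|f|\le\Lambda$. We show below that
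$$(g(u)-g(v))^2\le\kappa B(u,v)\qquad\text{for all }u,v\in\mathbb R,\tag{17}$$
with an absolute constant $\kappa$. Taking $v$ to be the conditional mean gives $\operatorname{Var}_{D_i}g(f)\le\kappa V_i(f)$. Then (7) yields $C_n(\Lambda)\le\kappa(1+2\Lambda)$.

*Logistic loss, $\kappa=4$.* Let $\sigma(v)=1/(1+e^{-v})$ and $\phi=\arcsin\sqrt\sigma$, so that $g'=2\phi'$. The divergence $B(u,v)$ equals $\mathrm{KL}(\operatorname{Ber}\sigma(v)\,\|\,\operatorname{Ber}\sigma(u))$. By Jensen's inequality,
$$B(u,v)\ge-2\ln\Big(\sqrt{\sigma(u)\sigma(v)}+\sqrt{(1-\sigma(u))(1-\sigma(v))}\Big).$$
The right side equals $-2\ln\cos(\phi(u)-\phi(v))$, which is at least $(\phi(u)-\phi(v))^2$.

*Laplacian loss, $\kappa=16$.* Its curvature is between $\frac12$ and $2$ times the logistic curvature. Each side of (17) therefore changes by a factor of at most $2$.

*Canonical boosting loss, $\kappa=8$.* Write $u=2\sinh x$, $v=2\sinh z$ and $d=|x-z|$. Direct substitution gives
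$$B(u,v)=\frac{\cosh d-1}{\cosh z}\ge\frac{(e^{d/2}-1)^2}{2\cosh z}.$$
Since $\cosh s\ge e^{-|s-z|}\cosh z$,
$$|g(u)-g(v)|=\int_{[x,z]}\frac{ds}{\sqrt{\cosh s}}\le\frac{2(e^{d/2}-1)}{\sqrt{\cosh z}}.$$
These two bounds prove (17). ∎
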